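\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ei}{\mathbb{E}_{\mathrm{int}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dt}{\delta t}
\newcommand{\dx}{\delta x}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Time Reversal for Hyperfinite Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
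Score-based generative models rest on the fact that a diffusion observed backward in time is again a diffusion, with a drift corrected by the score. Krishnan recently formulated this theorem for hyperfinite walks specified only through their first two conditional moments. We give a short proof of it, under slightly weaker hypotheses. Kill the forward process at a rate $V$, and divide the density of the survivors by the density of the original process. By the product rule, the quotient solves the Feynman--Kac equation of the reverse SDE. One application of It\^o's formula then gives both non-explosion and equality of the path laws.

The proof uses no Markov property, no backward equation for the forward process and no martingale problem. Its only PDE input is the interior theory of the Fokker--Planck equation, which is already needed to define the score. The same argument proves convergence of the hyperfinite sampler. We also show by an example that the one-step backward mean identity, on which the original proof relies, does not hold for all the walks in question.
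\end{abstract}

\section{Introduction}

Nonstandard analysis represents a diffusion as the standard part of a random walk with infinitesimal steps \cite{RAnderson,Keisler,AFHL}. Krishnan \cite{Krishnan} used this representation to study score-based generative models \cite{Song}. The central result of that work is a time-reversal theorem \cite[Theorem 3.4]{Krishnan}: the standard part of a reversed hyperfinite walk is the unique solution in law of the reverse-time stochastic differential equation (SDE). Its application is the convergence of a sampler driven by a learned score \cite[Theorem 4.3]{Krishnan}. The proof in \cite{Krishnan} expands the conditional mean of one backward step, builds internal martingales from the expansion, and appeals to the Stroock--Varadhan theory.

For standard diffusions the reversal formula has a long history \cite{Nagasawa,Nelson}. Anderson \cite{BAnderson} derived it from the two Kolmogorov equations for a smooth transition density. Haussmann and Pardoux \cite{HP} paired the forward equation for the marginals with the backward equation for $\E[g(X_t)\mid X_s=x]$, and obtained the reverse martingale problem. Other proofs use Malliavin calculus \cite{MNS} or relative entropy \cite{Follmer,CCGL}. These later works allow rougher coefficients than those considered here. The shortest rigorous argument we know is that of Haussmann and Pardoux, and theirs is the theorem presented in the recent accounts \cite{Strasman,MM}.

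The present proof starts from the reverse SDE, and checks that its solution gives the right expectation to each functional $\exp(-\int V)$ of the path. The ingredients are classical. The equation for the killed density goes back to Kac \cite{Kac}. Dividing one solution of the forward equation by another is a form of Doob's $h$-transform and underlies \cite{BAnderson}. Such quotients are studied along the reversed process in \cite{FJ,KT}, where the reversal theorem is an input. Feynman--Kac weights appear together with time reversal in the literature on fluctuation relations \cite{CG,Liu}. Our contribution is to combine these ingredients into a proof of the reversal theorem that applies directly to walks. We have not found this argument elsewhere.

\subsection{Summary of results}

Let $\dt=1/N$ with $N$ an infinite hypernatural, and let $\dx$ be an appreciable multiple of $\sqrt{\dt}$. We write $O(h)$ and $o(h)$ for limited and infinitesimal multiples of $h$, and we omit stars on standard functions. Internal expectation is $\Ei$, whereas $\PP$ and $\E$ refer to the Loeb measure or to another standard probability. The grid derivative is $\Delta_j^+f(x)=(f(x+\dx\,\mathbf e_j)-f(x))/\dx$.

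Let $X$ be a hyperfinite walk with drift $b$ and diffusion matrix $a=\sigma\sigma^\top$, and let $p_t$ be the density of its standard part $\bar X_t$. Define
\begin{equation}\label{eq:bhat}
\hat b_i=-b_i+\sum_j a_{ij}\,\partial_j\log p+\sum_j\partial_j a_{ij}.
\end{equation}
The internal backward drift $\beta$ of \cite{Krishnan} is the same expression with $\Delta_j^+$ for $\partial_j$. Since $a$ and $\log p$ will be continuously differentiable in $x$, we have $\hat b=\st\beta$.

\begin{enumerate}
\item \textbf{Time reversal.} For each real $\epsilon\in(0,1)$, the process $\bar Y_s=\bar X_{1-s}$ is the unique solution in law of
\begin{equation}\label{eq:rev}
dZ_s=\hat b(1-s,Z_s)\,ds+\sigma(1-s,Z_s)\,dB_s,\qquad Z_0\sim p_1,\qquad 0\le s\le 1-\epsilon .
\end{equation}
This is Theorem \ref{thm:main}, which contains \cite[Theorem 3.4]{Krishnan}.

\item \textbf{The backward mean.} The pointwise identity of \cite[Theorem 3.3]{Krishnan} fails for a walk with $b=0$ and $a=1$ (Example \ref{ex:counter}). A proof of time reversal for the whole class of walks therefore has to avoid it.

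\item \textbf{Generative convergence.} A sampler whose score is infinitely close to $\nabla\log p$ has a standard part with the law of $\bar Y$, and so ends at the data distribution (Theorem \ref{thm:gen}). An infinitesimal score-matching loss implies this condition (Theorem \ref{thm:score}). Together these give \cite[Theorem 4.3]{Krishnan}.
\end{enumerate}

\subsection{Broader outlook}

\textbf{What the proof saves.} Any proof of the first result needs enough regularity of $p$ to make sense of \eqref{eq:bhat}. To proceed from there by the method of \cite{HP}, one must
\begin{enumerate}
\item[(a)] identify $\bar X$ as a Markov diffusion, through a convergence theorem for walks and uniqueness for the forward SDE;
\item[(b)] show that its transition operators solve the backward equation in a class that permits integration by parts;
\item[(c)] derive the reverse martingale problem by duality;
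\item[(d)] convert that martingale problem into an SDE and prove uniqueness.
\end{enumerate}
Steps (a), (b) and (d) have no counterpart below, and (c) becomes the product rule followed by It\^o's formula. In exchange we use two elementary facts: a locally Lipschitz SDE can be solved up to explosion, and the Stone--Weierstrass theorem determines a measure from an algebra of test functions. The walk enters only through its path continuity and Taylor's formula.

Section \ref{sec:walks} fixes the class of walks. The main theorem is proved in Sections \ref{sec:gen}--\ref{sec:rev}, and does not depend on Section \ref{sec:bm} or on the application in Section \ref{sec:model}. Appendix \ref{app:prelim} states the textbook results we use, and Appendix \ref{app:cont} contains the routine proof of path continuity. No result of \cite{Krishnan} is assumed.

\section{Hyperfinite walks and their standard part}\label{sec:walks}

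\begin{assumption}[Coefficients]\label{ass}
The functions $b:[0,1]\times\R^d\to\R^d$ and $\sigma:[0,1]\times\R^d\to\R^{d\times m}$ grow at most linearly in $x$, uniformly in $t$. The matrix $a=\sigma\sigma^\top$ is positive definite at every point. The functions $b,\nabla b,\sigma,\nabla\sigma,\nabla^2\sigma$ are locally H\"older continuous in $(t,x)$.
\end{assumption}

The hypotheses of \cite[Theorem 3.4]{Krishnan} imply this assumption. They also include a global Lipschitz bound and uniform ellipticity, which we do not need.

\begin{definition}[Walk]\label{def:walk}
Let $b$ and $a$ be any continuous coefficients on $[0,T]\times\R^d$. A \emph{$(b,a)$-walk} is an internal process $X$ in ${}^*\R^d$, indexed by the multiples of $\dt$ in $[0,T]$, with the following properties. The initial state is almost surely limited. Whenever $X_t$ is limited, the step $\Delta X_t=X_{t+\dt}-X_t$ is $O(\sqrt{\dt})$ and
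\[
\Ei[\Delta X_t\mid\mathcal F_t]=b(t,X_t)\,\dt+o(\dt),\qquad
\Ei[\Delta X_t\Delta X_t^\top\mid\mathcal F_t]=a(t,X_t)\,\dt+o(\dt),
\]
where $\mathcal F_t$ is the internal filtration of $X$.
\end{definition}

This covers the grid dynamics of \cite[Definition 2.3]{Krishnan}, as well as the Euler recursion $\Delta X_t=b\,\dt+\sigma\xi_t\sqrt{\dt}$ with independent vectors $\xi_t$ of random signs.

For a standard $R>0$, let $E_R$ be the event that the path leaves the ball $\{|x|\le R\}$. Let $\tau_R$ be the exit time on $E_R$, and the final time otherwise. The set of $(t,\omega)$ with $|X_t|\le R$ is internal, so the $O$ and $o$ estimates above are uniform on it.

\begin{proposition}[$S$-continuity]\label{prop:cont}
For every walk and every standard $R$, the stopped path $X_{\cdot\wedge\tau_R}$ is almost surely limited and $S$-continuous. If $|b|^2+\tr a\le K(1+|x|^2)$ for a real $K$, then $\PP(E_R)\to0$ as $R\to\infty$, and hence $\bar X=\st X$ is a well-defined continuous process.
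\end{proposition}

\begin{proof}
See Appendix \ref{app:cont}.
\end{proof}

\section{Derivation of the forward and reverse diffusion}

We write
\[
\LL\varphi=b\cdot\nabla\varphi+\tfrac12\tr(a\nabla^2\varphi),\qquad
\LL^*\varphi=-\sum_i\partial_i(b_i\varphi)+\tfrac12\sum_{i,j}\partial_i\partial_j(a_{ij}\varphi).
\]

\subsection{Forward generator analysis}\label{sec:gen}

\begin{lemma}[Dynkin Formula with Killing]\label{lem:dynkin}
Let $X$ be a $(b,a)$-walk, let $\varphi\in C^{1,2}([0,T]\times\R^d)$, and let $V\ge0$ be continuous. Put $A_t=\sum_{r<t}V(r,X_r)\dt$ and $\tau=\tau_R$. Then
\[
\Ei\big[e^{-A_\tau}\varphi(\tau,X_\tau)-\varphi(0,X_0)\big]\approx
\Ei\sum_{t<\tau}e^{-A_t}\,(\partial_t\varphi+\LL\varphi-V\varphi)(t,X_t)\,\dt .
\]
\end{lemma}

\begin{proof}
For $t<\tau$, Taylor's formula shows that the increment of $e^{-A_t}\varphi(t,X_t)$ is
\[
e^{-A_t}\Big[(\partial_t\varphi-V\varphi)\dt+\nabla\varphi\cdot\Delta X_t+\tfrac12\Delta X_t^\top\nabla^2\varphi\,\Delta X_t\Big]+o(\dt),
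\]
with a uniform error. Condition on $\mathcal F_t$ and sum over $t$.
\end{proof}

\subsection{The Fokker--Planck equation with killing}

From now on $X$ is a $(b,a)$-walk on $[0,1]$ whose coefficients satisfy Assumption \ref{ass}.

\begin{lemma}[Killed Density]\label{lem:fp}
Let $V\ge0$ be smooth on $\R\times\R^d$. For $0<t\le1$ the measure
\[
\mu_t(dx)=\E\Big[\exp\Big(-\int_0^tV(r,\bar X_r)\,dr\Big);\ \bar X_t\in dx\Big]
\]
has a strictly positive density $p^V_t$. Moreover $p^V\in C^{1,2}((0,1]\times\R^d)$ and
\begin{equation}\label{eq:fp}
\partial_tp^V=\LL^*p^V-Vp^V .
\end{equation}
The case $V=0$ gives the marginal density $p$.
\end{lemma}

\begin{proof}
To make $t=1$ an interior time, freeze the coefficients there and continue the walk by Euler steps until $t=2$. Apply Lemma \ref{lem:dynkin} to $\varphi\in C_c^\infty((0,2)\times\R^d)$. The random variables on both sides are bounded independently of $R$, and the one on the left vanishes off $E_R$. Taking standard parts and letting $R\to\infty$ gives
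\[
\int_0^2\!\!\int(\partial_t\varphi+\LL\varphi-V\varphi)\,d\mu_t\,dt=0 .
\]
By interior regularity (Theorem \ref{thm:weyl}), $\mu_t(dx)\,dt$ has a $C^{1,2}$ density $p^V$ that solves \eqref{eq:fp}. As $t\mapsto\mu_t$ is weakly continuous, $p_t^V$ is the density of $\mu_t$ for every $t$. No $\mu_t$ is zero, so $p^V>0$ by the strong maximum principle.
\end{proof}

\begin{remark}
Killing asks for no regularity theory beyond the local theory used for $p$. Indeed, $\mu_t(dx)\,e^z\,dz$ solves a Fokker--Planck equation \emph{without} killing in the variables $(x,z)$, in which $z$ has drift $V+\frac12$ and unit diffusion coefficient.
\end{remark}

\subsection{Derivation of the reverse SDE}\label{sec:rev}

\begin{theorem}[Time Reversal]\label{thm:main}
Let $X$ be a $(b,a)$-walk satisfying Assumption \ref{ass}, let $\epsilon\in(0,1)$ be real, and put $T=1-\epsilon$. Then \eqref{eq:rev} has a solution on all of $[0,T]$, and every solution has the same law on $C([0,T];\R^d)$ as $\bar Y_s=\bar X_{1-s}$. Thus $\bar Y$ is the unique solution in law of \eqref{eq:rev}.
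\end{theorem}

\begin{proof}
By Lemma \ref{lem:fp}, the coefficients of \eqref{eq:rev} are continuous and locally Lipschitz in space, so a solution exists up to explosion. Let $Z$ be any such solution, and define $E_R$ and $\tau_R\le T$ for $Z$ as in Section \ref{sec:walks}. For a smooth $V\ge0$ that vanishes when $t\le\epsilon$, set
\[
u=\frac{p^V}{p},\qquad F_V(w)=\exp\Big(-\int_0^TV(1-s,w_s)\,ds\Big).
\]
The definition of $p^V$ gives
\[
0\le u\le1,\qquad u(\epsilon,\cdot)=1,\qquad \E F_V(\bar Y)=\int p_1^V\,dx=\E\,u(1,Z_0).
\]

\textbf{1. The quotient.} Let $\hat\LL u=\hat b\cdot\nabla u+\frac12\tr(a\nabla^2u)$. By the product rule,
\[
\LL^*(pu)=u\,\LL^*p-p\,b\cdot\nabla u+\sum_{i,j}\partial_j(a_{ij}p)\,\partial_iu+\tfrac12\,p\tr(a\nabla^2u)=u\,\LL^*p+p\,\hat\LL u .
\]
Equation \eqref{eq:fp} for $pu$ and for $p$ therefore yields $\partial_tu=\hat\LL u-Vu$. By It\^o's formula, the process $u(1-s,Z_s)\exp(-\int_0^sV(1-r,Z_r)\,dr)$ stopped at $\tau_R$ is a bounded martingale. Hence
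\begin{equation}\label{eq:key}
\E F_V(\bar Y)=\E\Big[u(1-\tau_R,Z_{\tau_R})\exp\Big(-\int_0^{\tau_R}V(1-s,Z_s)\,ds\Big)\Big].
\end{equation}

\textbf{2. No explosion.} Choose $V$ positive exactly where $t>\epsilon$ and $|x|>R-1$. Apply \eqref{eq:key} to $nV$, bound $u$ by $1$, and let $n\to\infty$:
\[
\PP\big(|\bar Y_s|\le R-1\text{ for all }s\le T\big)\le\PP\big(|Z_s|\le R-1\text{ for all }s<\tau_R\big).
\]
By continuity, a path in the event on the right lies in $E_R$ only if $|Z_0|\ge R$. Consequently
\[
\PP(E_R)\le\PP\big(\max_s|\bar Y_s|>R-1\big)+\PP(|Z_0|\ge R)\longrightarrow0\qquad(R\to\infty).
\]

\textbf{3. The law.} Off $E_R$ we have $\tau_R=T$, and then the factor $u$ in \eqref{eq:key} equals $1$. Letting $R\to\infty$ gives $\E F_V(\bar Y)=\E F_V(Z)$ for every admissible $V$. The functions $F_V$ are bounded and continuous on path space, and $F_VF_{V'}=F_{V+V'}$. They separate points, because for two different paths we can take $V$ to be a bump that meets one graph and misses the other. By Theorem \ref{thm:sw}, $\bar Y$ and $Z$ have the same law.
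\end{proof}

\begin{remark}
To obtain a Brownian motion $\bar W$ driving $\bar Y$ itself, draw it from the conditional law of $B$ given $Z=\bar Y$. Then $(\bar Y,\bar W)$ is distributed as $(Z,B)$. If $m=d$, then $B=\int\sigma^{-1}(dZ-\hat b\,ds)$ is a function of $Z$, so $\bar W$ lives on the original Loeb space.
\end{remark}

\subsection{Backward mean analysis}\label{sec:bm}

The proof in \cite{Krishnan} passes through the assertion \cite[Theorem 3.3]{Krishnan} that
\begin{equation}\label{eq:bm}
\Ei[X_t-X_{t+\dt}\mid X_{t+\dt}=y]=\beta(t,y)\,\dt+O(\dt^{3/2})
\end{equation}
at appreciable times and at limited sites of appreciable density. The derivation given there for general walks differentiates the transition probabilities in space. The moment conditions do not justify this step.

\begin{example}\label{ex:counter}
Take $d=1$, $b=0$, $\sigma=1$ and $\dx=\sqrt{\dt}$. From an even site let the walk move by $\dx$, $0$ or $-2\dx$, with probabilities $\frac13$, $\frac12$ and $\frac16$. From an odd site let it move by $\pm\dx$ with equal probabilities. Every step has mean $0$ and variance $\dt$, so \cite[Definition 2.3]{Krishnan} is satisfied. An odd site $y$ can be entered only from $y-\dx$. The left side of \eqref{eq:bm} thus equals $-\sqrt{\dt}$, while the right side is $O(\dt)$.

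Forming $\beta$ from the lattice density $\rho_t$ in place of $p_t$ does not repair the identity. The weight $w$, equal to $3$ at even sites and $1$ at odd sites, is invariant. Start from the density $cw$ restricted to $[-10,10]$, where $c\approx1/40$. Then $\rho_t\le cw$ for all $t$. Since $\bar X$ is a Brownian motion with a uniform initial law, $\rho_t$ retains more than $99\%$ of the mass of $cw$ on $[-1,1]$ for $t\le1$. So some odd $y$ has $\rho_t(y\pm\dx)>2c$ and $0<\rho_t(y)\le c$. There $\rho_{t+\dt}(y)$ is appreciable and $\Delta^+\log\rho_t(y)>0$, yet the backward mean is $-\sqrt{\dt}$.
\end{example}

The identity does hold after averaging in $y$, by the integration by parts familiar from \cite{Nelson}. Suppose all steps are $O(\sqrt{\dt})$, $t$ is appreciable and $\varphi\in C_c^2(\R^d)$. Expanding $\varphi$ about $X_t$ gives
\[
\frac1{\dt}\,\Ei\big[(X_t-X_{t+\dt})\,\varphi(X_{t+\dt})\big]\approx-\int(b\varphi+a\nabla\varphi)\,p\,dx=\int\hat b\,\varphi\,p\,dx,
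\]
where the integrals are evaluated at time $\st t$.

\section{Application to generative modeling}\label{sec:model}

Let $q$ be the internal law of $X_0$, and ${}^\circ q$ the law of $\bar X_0$. As in \cite{Krishnan}, a learned score is an internal vector field $s_\theta(x,t)$ that is limited and $S$-continuous for limited $x$ and appreciable $t$. Off the grid we evaluate it at a nearest site. Its standard part $g(t,x)$ is continuous on $(0,1]\times\R^d$.

\subsection{Score estimation}

In this subsection $X$ is a Markov chain on the grid, with transition probabilities $P_{t|0}$. The denoising objective is
\[
\mathcal I_\epsilon(\theta)=\frac12\sum_{t\ge\epsilon}\sum_{x_0,x}q(x_0)P_{t|0}(x|x_0)\,\big|s_\theta(x,t)-\Delta^+\log P_{t|0}(x|x_0)\big|^2\dt .
\]
A term of weight zero is omitted, and a term of positive weight involving $\log0$ counts as $+\infty$. We use only the partial sums over standard bounded boxes in $x$, so conventions at unlimited sites are immaterial. Example \ref{ex:counter} shows that lattice densities need not be $S$-continuous, and the proof below assumes no smoothness of them.

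\begin{theorem}[Score Identification]\label{thm:score}
If $\mathcal I_\epsilon(\theta)\approx0$, then $g=\nabla\log p$ on $[\epsilon,1]\times\R^d$.
\end{theorem}

\begin{proof}
Integrals of internal functions denote grid sums with weight $\dx^d$. Put
\[
\rho=P_{t|0}(\cdot|x_0)/\dx^d,\qquad f=\rho\,|\Delta^+\log\rho-s_\theta(\cdot,t)| .
\]
By the Markov and Cauchy--Schwarz inequalities, for almost every $t\ge\epsilon$ and then almost every $x_0$, the integral of $f$ over each standard box is infinitesimal. Fix such a pair, with $x_0$ limited. Lemma \ref{lem:fp}, applied to the walk started at $x_0$, provides a positive $C^2$ probability density $\pi$ with $\int\rho\varphi\approx\int\pi\varphi$ for all $\varphi\in C_c(\R^d)$. Below, $K$ denotes standard constants that depend on the box under consideration.

\textbf{1. Increasing paths.} Let $\gamma$ be a lattice path $z_0,\dots,z_n$ in a standard box, with $z_{k+1}=z_k+\dx\,\mathbf e_{j_k}$. Set
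\[
C(\gamma)=\sum_{k<n}f(z_k)\dx,\qquad S_k=\sum_{i<k}s_{\theta,j_i}(z_i,t)\dx,\qquad r_k=\rho(z_k)e^{-S_k}.
\]
Then $|S_k|\le K$. If $r_k>0$, we have $r_{k+1}=r_ke^{\eta_k}$ with $r_k|\eta_k|\le Kf(z_k)\dx$. Hence $r_{k+1}\ge r_k-Kf(z_k)\dx$, which also holds when $r_k=0$. Summing gives $\min_kr_k\ge r_0-KC(\gamma)$, and in particular
\begin{equation}\label{eq:oneside}
\rho(z_0)\le K\big(\rho(z_n)+C(\gamma)\big).
\end{equation}
If $C(\gamma)\approx0$ and $\rho(z_0)$ is appreciable, then $\sum_k|\eta_k|\le KC(\gamma)/\min_kr_k\approx0$, so that
\begin{equation}\label{eq:twoside}
\rho(z_n)\approx\rho(z_0)e^{S_n}.
\end{equation}

\textbf{2. Bounds on $\rho$.} Given a standard cube $Q$, take standard cubes $Q^-$ and $Q^+$ lying below and above it in every coordinate. Join $x\le y$ by the path $\gamma_{xy}$ that raises the coordinates in order. Its $j$th leg consists of points $(y_1,\dots,y_{j-1},z,x_{j+1},\dots,x_d)$. Changing the order of summation shows that the integral of $C(\gamma_{xy})$ over $Q^-\times Q$, or over $Q\times Q^+$, is at most $K$ times the integral of $f$ over a standard box. It is therefore infinitesimal.

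The cubes $Q^\pm$ have appreciable $\rho$-mass, since $\pi>0$. Averaging \eqref{eq:oneside} over each of them gives
\[
K^{-1}-f_1\le\rho\le K+f_1\quad\text{on }Q,\qquad\text{where }f_1\ge0,\quad\int_Qf_1\approx0 .
\]
Thus $\rho$ is $S$-integrable on $Q$, and appreciable almost everywhere with respect to grid volume.

\textbf{3. Identification.} Fix a real $\lambda>0$ and a grid length $\lambda'\approx\lambda$. For almost every limited $x$, the segment from $x$ to $x+\lambda'\mathbf e_j$ has $C(\gamma)\approx0$, so \eqref{eq:twoside} applies to it. Multiply by a test function and sum over $x$. By $S$-integrability,
\[
\pi(x+\lambda\mathbf e_j)=\pi(x)\exp\int_0^\lambda g_j(\st t,x+r\mathbf e_j)\,dr .
\]
Hence $\nabla\log\pi=g(\st t,\cdot)$. This equation determines the probability density $\pi$, which is therefore the same for almost all $x_0$. Averaging over $x_0$ gives $\pi=p_{\st t}$. The times $\st t$ so obtained are dense in $[\epsilon,1]$, and continuity finishes the proof.
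\end{proof}

\subsection{Sampling}

\begin{definition}[Sampler]
Let $Z_0$ have the internal law of $X_1$, and put
\[
Z_{s+\dt}=Z_s+\hat\beta\,\dt+\sigma\,\Delta\widetilde W_s,\qquad
\hat\beta_i=-b_i+\sum_ja_{ij}s_{\theta,j}+\sum_j\Delta_j^+a_{ij},
\]
with all coefficients evaluated at time $1-s$ and position $Z_s$. The hyperfinite Brownian increments $\Delta\widetilde W_s$ are independent of each other and of $Z_0$. They have size $O(\sqrt{\dt})$, mean $o(\dt)$ and second moment $I\dt+o(\dt)$.
\end{definition}

\begin{theorem}[Generative Convergence]\label{thm:gen}
Suppose that $g=\nabla\log p$, as is the case when $\mathcal I_\epsilon(\theta)\approx0$ for every real $\epsilon>0$. Then $\bar Z=\st Z$ is almost surely well defined and continuous on $[0,1)$, and has the law of the diffusion $\bar Y$. The limit $\lim_{s\uparrow1}\bar Z_s$ exists almost surely and has law ${}^\circ q$.
\end{theorem}

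\begin{proof}
On $[0,1-\epsilon]$ the sampler is a walk with coefficients $\hat b(1-s,x)$ and $a(1-s,x)$. Take $V$ and $u$ as in the proof of Theorem \ref{thm:main}. Apply Lemma \ref{lem:dynkin} to $Z$, with test function $u(1-s,x)$ and killing rate $V(1-s,x)$. The sum on the right vanishes identically. By the first part of Proposition \ref{prop:cont}, taking standard parts gives \eqref{eq:key} for the standard part of the stopped walk, with $\st\tau_R$ in place of $\tau_R$.

Steps 2 and 3 of that proof use only \eqref{eq:key} and continuity of the stopped path. They show that $\PP(E_R)\to0$ and that $\bar Z$ has the law of $\bar Y$ on $[0,1-\epsilon]$. As $\epsilon$ is arbitrary, the laws agree on $C([0,1);\R^d)$. Finally, $\bar Y_s\to\bar X_0$ almost surely as $s\uparrow1$.
\end{proof}

\begin{remark}
The condition $g=\nabla\log p$ can be met for every data distribution. The hypothesis of \cite{Krishnan}, that the loss itself is infinitesimal for every $\epsilon$, is much stronger. Under it, Step 3 of the proof of Theorem \ref{thm:score} shows that almost all starting points give the same marginals along a sequence of times tending to $0$. This forces ${}^\circ q$ to be a point mass.
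\end{remark}

\section{Conclusion and Outlook}

The killed densities $p^V$ record the entire path law of the forward process, although each of them solves only a forward equation. Dividing by $p$ turns that equation into the Feynman--Kac equation of the reverse dynamics. The resulting identity \eqref{eq:key} proves time reversal when $Z$ is an It\^o solution, and generative convergence when $Z$ is a walk.

The smoothness of the coefficients serves to make $u$ a classical solution and the reverse SDE locally solvable. It would be interesting to know whether the argument remains equally short for the rougher coefficients of \cite{HP,MNS,CCGL}.

\appendix

\section{Mathematical preliminaries}\label{app:prelim}

We use the basic theory of Loeb integration \cite[Chapter 3]{AFHL}. In particular, the standard part commutes with the integral of an $S$-integrable function, and so with that of a function having a standard bound. We also use It\^o's formula, and the fact that an SDE whose coefficients are continuous, and locally Lipschitz in space uniformly in time, has a solution up to its explosion time \cite[Section 3.4]{Kunita}. The two other results needed in Section 3 are the following.

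\begin{theorem}[Interior Regularity and Maximum Principle]\label{thm:weyl}
Let $D=(0,2)\times\R^d$. Suppose that $a$ is positive definite on $D$, and that $a,\nabla a,\nabla^2a,b,\nabla b,V$ are locally H\"older continuous. Let $\mu\ge0$ be a locally finite measure on $D$ with
\[
\int(\partial_t\varphi+\LL\varphi-V\varphi)\,d\mu=0\qquad\text{for all }\varphi\in C_c^\infty(D).
\]
Then $\mu$ has a density $\varrho\in C^{1,2}(D)$, and $\partial_t\varrho=\LL^*\varrho-V\varrho$. If $\varrho(t,x)=0$ at some point, then $\varrho=0$ on $(0,t]\times\R^d$.
\end{theorem}

By \cite[Sections 6.3--6.4]{BKRS}, $\mu$ has a continuous density with a locally square-integrable spatial gradient. This density is a weak solution of the equation written in divergence form, and is classical by Schauder theory \cite[Chapter III, \S12]{LSU}. The last assertion is the strong maximum principle \cite[Chapter 2]{Friedman}.

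\begin{theorem}[Stone--Weierstrass for Measures; {\cite[Theorem 3.4.5]{EK}}]\label{thm:sw}
Two Borel probability measures on a complete separable metric space are equal if they give the same integral to every member of a point-separating algebra of bounded continuous functions.
\end{theorem}

\section{Proof of $S$-continuity of walks}\label{app:cont}

We prove Proposition \ref{prop:cont} by the usual estimates.

\textbf{1. The stopped walk.} Write $X_{t\wedge\tau_R}=X_0+D_t+M_t$, where $D$ is the sum of the conditional means of the steps and $M$ is an internal martingale. For a standard $K=K(R)$ we have $|D_t-D_s|\le K|t-s|$ and $|\Delta M_t|\le K\sqrt{\dt}$. By transfer of the maximal Azuma--Hoeffding inequality \cite{Hoeffding}, each coordinate satisfies
\[
\PP_{\mathrm{int}}\Big(\max_{s\le t\le s+h}|M^i_t-M^i_s|>\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2K^2h}\Big).
\]
For a standard $n$, divide the timeline into $n$ blocks of length infinitely close to $T/n$, and take $\lambda=n^{-1/4}$. The probability that some coordinate moves more than $\lambda$ from its starting value within some block is at most $2dn\exp(-\sqrt n/(4K^2T))$. These bounds are summable in $n$. By the Borel--Cantelli lemma, $M$ is almost surely $S$-continuous, and so is the stopped walk. The stopped walk is bounded by $\max(|X_0|,R+1)$, so it is almost surely limited.

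\textbf{2. Linear growth.} Let $\psi(x)=1+|x|^2$. The moment conditions give
\[
\Ei[\psi(X_{t+\dt})\mid\mathcal F_t]\le(1+K'\dt)\,\psi(X_t)\qquad\text{for }t<\tau_R,
\]
with a standard $K'$ independent of $R$. Iterating this bound and applying Markov's inequality, we obtain for every real $r>0$
\[
\PP(E_R)\le\PP(|X_0|>r)+e^{K'T}(1+r^2)/R^2 .
\]
Let $R\to\infty$, and then $r\to\infty$. \qed

\end{document}
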